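# Near-Nyquist, Near-Linear-Time Reconstruction of Bandlimited Fields from Location-Unaware Sensors on Designed Random Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic bandlimited field with $N$ Fourier coefficients and amplitude at most one, in any fixed dimension, is sampled by sensors that report only a field value in Gaussian noise of standard deviation $\sigma\le1$. The deployment distribution is known, but the locations and order of the samples are not. Mallick and Kumar identified locations from how often each value occurs, which takes order $N^3$ sensors even without noise.

This work encodes location in the *geometry* of the deployment. A random deployment is constructed under which any field, fixed independently of it, is reconstructed with high probability from $\tilde O(N)$ sensors, in $\tilde O(N)$ arithmetic operations, with uniform error $\tilde O(\sigma N)$. Here $\tilde O$ hides powers of $\log(N/\sigma)$. A known list of uniformly scattered sites gives the same sensor count and error up to a factor $(N/\sigma)^\eta$, in polynomial time, for any fixed $\eta>0$. The factor $N$ in the error is unavoidable: with $N\le n\le e^{c\sqrt N}$ sensors, no deployment guarantees an error below $c\min\{1,\sigma N/(\ln n)^{3/2}\}$. For nonrandom deployments and $\mathrm{poly}(N/\sigma)\le n\le e^{cN}$, the minimax error has the exact order $\min\{1,\sigma N/\sqrt{\ln n}\}$.

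## I. Introduction

Localization is a large part of the cost of a cheap sensor, so it is natural to ask whether a spatial field can be acquired without it. The fusion center then receives an unordered list of values and knows only the distribution used for deployment. If this distribution is uniform, the field cannot be told apart from its shifts and reflections [1].

Mallick and Kumar [2] proposed treating the distribution as a design variable. They placed sensors on the $N$ Nyquist points of a one-dimensional field with unequal probabilities, recognized each point by the frequency of its value, and found the probabilities with the best error exponent. Their scheme needs order $N^3$ sensors and distinct field values at the Nyquist points. With noise, their simulations deteriorate quickly as the bandwidth grows. It was not known which of these costs belong to the scheme and which belong to the problem.

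This work settles that question up to logarithmic factors. The starting point is that a smooth field is nearly affine over a short distance. It therefore copies a small pattern of sites onto the value axis, changed only by a shift and a scale. If the pattern spells a binary word, like a *barcode*, then the word can be read from the sorted samples, and it tells where they were taken. Some barcodes are unreadable, because the field is flat there or because other samples cover them. It will be shown that the field cannot change much without passing through a readable one.

The *main results*, for fields of amplitude at most one and Gaussian noise with $\sigma\le 1$, are as follows.

1. With randomly drawn barcodes, $\tilde O(N)$ sensors and $\tilde O(N)$ operations give uniform error $\tilde O(\sigma N)$ (Theorem III.1). This holds with high probability for each field chosen independently of the sites. No genericity, monotonicity or separation of values is assumed.
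2. With a known list of uniformly scattered sites, the same guarantee holds in polynomial time, at the cost of a factor $(N/\sigma)^\eta$ in sensors and error (Theorem III.2).
3. For $N\le n\le e^{c\sqrt N}$, every scheme with $n$ sensors has error at least $c\min\{1,\sigma N/(\ln n)^{3/2}\}$ on some field (Theorem IV.1). For nonrandom deployments and $\mathrm{poly}(N/\sigma)\le n\le e^{cN}$, the minimax error is of order $\min\{1,\sigma N/\sqrt{\ln n}\}$ (Theorem IV.2).

Even location-aware sensing needs $N$ samples. Thus discarding the locations costs only logarithmic factors in sensors and computation. Its real cost is that noise is amplified by a factor of about $N$, and oversampling reduces this factor only logarithmically.

*Prior art:* The closest work is [2]. Other reconstructions from unknown locations use the order of the samples [1], [3], [4]. Recovering a vector from permuted linear measurements is known as unlabeled sensing. For generic matrices, $2N$ noiseless measurements determine it, by exhaustive search [5], and the least-squares problem is NP-hard in general [6]. Lattice reduction is efficient for noiseless Gaussian matrices [7]. An algebraic method tolerates mild noise but has cost exponential in $N$ [8]. Lufkin, Wu and Xu [9] found the noise thresholds for permutation recovery with Gaussian matrices, and noted the lack of efficient algorithms with noise in growing dimension. Rigollet and Weed [10] obtained a logarithmic minimax rate for monotone functions.

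Several tools are borrowed. Recognizing a point pattern up to an affine map is the idea of geometric hashing [11]. The final interpolation is an iteration of the kind used in irregular sampling [12]. The lower bounds use moment matching for Gaussian mixtures [10], [13], and the Borsuk–Ulam argument for nonlinear widths [14]. The upper bound in Theorem IV.2 uses kernel deconvolution [15] and a dimension count as in embedding theorems [16].

*Notation:* The dimension $d$ is fixed, and $j=\sqrt{-1}$. Positive constants $c,C$ depend only on $d$, and also on $\eta$ in Section III-C. The length of a set $U\subset\mathbb R$ is $|U|$, and $\operatorname{osc}f=\max f-\min f$. Running time counts arithmetic operations and comparisons.

*Organization:* Section II gives the model and the tools. Section III contains the reconstruction algorithms and their analysis. Section IV establishes the limits set by noise, and Section V concludes.

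## II. System model and related results

### A. Field model

For a known integer $b\ge1$, let $\mathcal G$ be the set of real periodic fields
$$g(x)=\sum_{k\in\{-b,\dots,b\}^d}a[k]\exp(j2\pi k\cdot x),\qquad x\in[0,1]^d,$$
with $\|g\|_\infty\le1$. There are $N=(2b+1)^d$ real degrees of freedom.

### B. Deployment model

A *deployment* is a probability distribution $p$ on $[0,1]^d$. The estimator knows $p$ and $\sigma\in(0,1]$, and observes only
$$Y_i=g(X_i)+W_i,\qquad 1\le i\le n,$$
where $X_i\sim p$ and $W_i\sim\mathcal N(0,\sigma^2)$ are all independent. In a *random deployment*, $p$ is drawn independently of $g$ and is revealed to the estimator.

In Section III, $p$ is uniform on a list of $M$ *sites*. Put
$$\ell=\lceil\log_2(N/\sigma)\rceil+C_0,\qquad \Delta=3\sigma\sqrt\ell,\qquad n=3M\ell,$$
where $C_0$ is a sufficiently large integer constant. Then $2^{-\ell}\le\sigma/N\le\Delta$, and both constructions below have $n\le2^{2\ell}$.

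Let $\mathcal E$ be the event that every entry of the list is chosen by some sensor and that $|W_i|\le\Delta$ for all $i$. It is independent of the positions of the sites, and
$$\mathbb P(\mathcal E^c)\le Me^{-3\ell}+2ne^{-9\ell/2}\le2^{1-2\ell}.\tag{1}$$

### C. Difficulty in identifying locations by frequency

For $d=1$, the optimal law of [2] gives its rarest site the probability
$$p_0=\frac{3}{(b+1)(2b+1)(4b+3)}\le \frac 3{N^3}.$$
This site is missed with probability at least $1-np_0$, so order $N^3$ sensors are needed. Equal probabilities avoid this loss, but the location must then be carried by something other than frequency.

### D. Polynomial and probability inequalities

The following standard facts will be used.

- *Bernstein* [17]. A trigonometric polynomial $f$ of period one and degree at most $r$ satisfies $\|f'\|_\infty\le2\pi r\|f\|_\infty$.
- *Markov* [17]. A polynomial $P$ of degree at most $r$ on an interval $J$ satisfies $\max_J|P'|\le(2r^2/|J|)\max_J|P|$.
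- *Remez* [18]. For every $d,r$ and $q>0$ there is $\lambda>0$ such that $\{t\in[0,1]^d:|P(t)|\le\lambda\max_{[0,1]^d}|P|\}$ has volume at most $q$, for every nonzero polynomial $P$ of degree at most $r$.
- *Covering.* A finite family of intervals has a subfamily with the same union in which no point lies in three intervals.

The next lemma handles samples that interfere with one another.

**Lemma II.1.** Let $Z_1,\dots,Z_T$ be independent. Suppose that the event $F_i$ is determined by $Z_1,\dots,Z_i$, the event $F_i'$ is determined by $Z_i,\dots,Z_T$, and
$$\mathbb P(F_i\mid Z_1,\dots,Z_{i-1})\le\tfrac1{16},\qquad \mathbb P(F'_i\mid Z_{i+1},\dots,Z_T)\le\tfrac1{16}.$$
Then $\mathbb P\big(\bigcap_i(F_i\cup F_i')\big)\le2^{1-T}$.

*Proof:* On this intersection, at least $T/2$ of the $F_i$ occur, or at least $T/2$ of the $F_i'$ do. For a fixed set of at least $T/2$ indices, successive conditioning in the appropriate order bounds either probability by $4^{-T}$. There are at most $2^T$ such sets. ♣

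## III. Field reconstruction and its performance

### A. The barcode algorithm

Let $m=32\cdot3^d\,b$, and call the points of $Z=\{0,1/m,\dots,(m-1)/m\}^d$ *nodes*. Join them by a snake-like path that visits each node once. The path has $E=m^d-1\le CN$ axis-parallel *edges* of length $1/m$. Parametrize each edge $e$ by $t\in[0,1]$, and let $f_e(t)$ be the field along it. Set
$$\kappa=24\ell^3,\quad B=128E\ell^4,\quad M=\kappa B,\quad w=14\kappa\Delta,\quad \varepsilon=200wM.\tag{2}$$

A *barcode* consists of four independent, uniformly distributed items:

- an edge $e$;
- an anchor $\tau\in[0,1]$;
- a length $\rho\in\{2^{-1},\dots,2^{-\ell}\}$;
- a word $\xi\in\{0,1\}^\kappa$.

Put $\iota=1$ if $\tau\le1/2$, and $\iota=-1$ otherwise. The sites of the barcode are the points of $e$ with parameters
$$t_i=\tau+\iota\rho\,\frac{2i+\xi_i}{2\kappa},\qquad0\le i<\kappa.$$
The deployment is uniform on the $M$ sites of $B$ independent barcodes.

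An interpolation operator is also needed. Let $\Phi_r$ be the Fejér kernel with Fourier coefficients $(1-|k|/r)_+$. For $v\in\mathbb R^Z$, define
$$\mathcal Iv(x)=m^{-d}\sum_{z\in Z}v(z)\prod_{i=1}^d(2\Phi_{2b}-\Phi_b)(x_i-z_i).$$
The kernel has degree below $2b$ in each variable, and its Fourier coefficients equal one on the band. Each Fejér kernel is nonnegative with grid average one. Since $m>3b$, it follows that
$$\mathcal I(g|_Z)=g\ \text{ for }g\in\mathcal G,\qquad\|\mathcal Iv\|_\infty\le3^d\|v\|_\infty.\tag{3}$$

If $\varepsilon>1$, the algorithm returns zero. Otherwise it proceeds as follows.

1. A *probe* is a pair $(y,s)$ of integer multiples of $\Delta$ with $|y|\le2$ and $w\le|s|\le2w$. Its *slots* are the levels $y+su/(2\kappa)$ for $0\le u<2\kappa$. A slot is *occupied* if some reading is within $3\Delta$ of it.
2. A probe *reads* the word $\xi$ if, for every $i$, slot $2i+\xi_i$ is occupied and slot $2i+1-\xi_i$ is not.
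3. When a probe reads the word of a barcode, the edge of that barcode receives the *label* $(x,y)$, where $x$ is the anchor point. One label is kept for each labelled edge. If there are no labels, the constant $Y_1$ is returned.
4. For each node $z$, let $z'$ be a nearest node along the path that is an endpoint of a labelled edge. Let $(x_z,y_z)$ be the label of that edge.
5. Starting from $v=0$, the update
$$v(z)\leftarrow y_z-\big[\mathcal Iv(x_z)-\mathcal Iv(z')\big]\tag{4}$$
is applied to all nodes simultaneously, $\ell$ times. The output is $\hat g=\mathcal Iv$.

**Example III.1.** For illustration take $\kappa=4$ and $\xi=0110$, so that the sites are $\tau+\iota\rho\cdot(0,3,5,6)/8$. Suppose the field equals $0.50$ at the anchor and rises linearly by $0.08$ over the barcode. The noiseless readings are $0.50,0.53,0.55,0.56$. If it falls by $0.16$ instead, they are $0.50,0.44,0.40,0.38$. In both cases a probe with $y=0.50$ and the matching span $s$ reads $0110$, provided no other readings are nearby. ♣

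### B. Reconstruction error and running time

**Theorem III.1.** Fix $g\in\mathcal G$ and $\sigma\in(0,1]$. The barcode scheme uses $n\le CN\ell^8$ sensors and at most $CN\ell^{18}$ operations. With probability at least $1-\sigma/N$ over the barcodes, the sensor locations and the noise,
$$\|\hat g-g\|_\infty\le C\sigma N\ell^{11}.$$

*Proof:* By (2), $n\le CN\ell^8$ and $\varepsilon\le C\sigma N\ell^{11}$. The case $\varepsilon>1$ is therefore trivial, so assume $\varepsilon\le1$.

By Bernstein's inequality, all derivatives of $f_e$ are bounded by one. Let $P_e$ be its Taylor polynomial of degree $\ell$ at zero. Then $f_e-P_e$ and its first two derivatives are bounded on $[0,1]$ by $1/(\ell-1)!\le\Delta$. Put $A_e=\operatorname{osc}f_e+3\Delta$. Markov's inequality, applied to $P_e$ minus the midpoint of its range and then to $P_e'$, gives
$$|f_e'|\le\ell^2A_e,\qquad|f_e''|\le2\ell^4A_e.\tag{5}$$

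*Step 1: every label is accurate.* Fix a probe $(y,s)$ and a barcode. Condition on the other barcodes, on $(e,\tau,\rho)$, on the list entries chosen by the sensors, and on the noise. Assume that $\mathcal E$ holds and that $|f_e(\tau)-y|>8w$. Only $\xi$ remains random.

Let $J$ be the interval between $\tau$ and $\tau+\iota\rho$, and let $\mu=\max_J|P_e-y|\ge8w-\Delta$. By Markov's inequality, $|P_e-y|\ge\mu/2$ on a subinterval of $J$ of length $\rho/(4\ell^2)=6\ell\rho/\kappa$. On this subinterval $|f_e-y|>3w$.

The subinterval contains both possible positions of $t_i$ for at least $6\ell-2$ indices $i$. Readings from these sites are farther than $3w-\Delta>2w+3\Delta$ from $y$, so they occupy no slot. The occupied slots therefore do not depend on the corresponding bits $\xi_i$. Hence the probe reads $\xi$ with probability at most $2^{2-6\ell}$.

There are at most $2^{2\ell}$ probes and at most $2^{2\ell}$ barcodes. So on $\mathcal E$, outside an event of probability $2^{2-2\ell}$,
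$$|g(x)-y|\le8w\quad\text{for every label }(x,y).\tag{6}$$

*Step 2: a large change of the field has many steep levels.* Fix a run $\Gamma$ of consecutive edges on which the range of $g$ has length $\Lambda\ge\varepsilon$. By the covering fact, some family $\mathcal F$ of its edges has the same total range and satisfies $\sum_{e\in\mathcal F}\operatorname{osc}f_e\le2\Lambda$. Since $3\Delta E\le\Lambda$,
$$\sum_{e\in\mathcal F}A_e\le3\Lambda,\qquad A_e\le2\Lambda\ \text{ for }e\in\mathcal F.$$

For $e\in\mathcal F$, call $(e,\tau)$ *steep* if
$$|f_e'(\tau)|\ge\lambda_e:=2w\ell^2\sqrt{A_e/\Delta}.$$
The non-steep points of $e$ have an image of length at most $\lambda_e$. By the Cauchy–Schwarz inequality,
$$\sum_{e\in\mathcal F}\lambda_e\le2w\ell^2\sqrt{3\Lambda E/\Delta}\le\Lambda/2,$$
because $48w^2\ell^4E/\Delta=5.25\,wM\le\Lambda$. The set $G$ of field values at steep points therefore has $|G|\ge\Lambda/2$.

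*Step 3: some steep barcode is isolated.* Call a barcode *eligible* if its anchor is steep and $w\le\rho|f_e'(\tau)|<2w$. For a steep anchor, exactly one power of two $\rho$ satisfies this. It obeys
$$2^{-\ell}\le w\le\rho<2w/\lambda_e=\ell^{-2}\sqrt{\Delta/A_e}<1/2,\tag{7}$$
so it is one of the $\ell$ allowed lengths.

Call $f_e(\tau)$ the *level* of the barcode, and let $\nu(y)$ be the finite number of steep points with field value $y$. For the analysis only, *mark* each eligible barcode independently with probability
$$\frac{|f_e'(\tau)|}{2\Lambda\ell^2\,\nu(f_e(\tau))},$$
which is at most one by (5). Changing variables from $\tau$ to $f_e(\tau)$ shows that, for each barcode and each Borel set $U$,
$$\mathbb P(\text{marked, with level in }U)=\frac{|U\cap G|}{2\Lambda E\ell^3}.$$
Thus the level of a marked barcode is uniform on $G$. The number $T$ of marked barcodes is binomial with mean at least $B/(4E\ell^3)=32\ell$. By the Chernoff bound, $\mathbb P(T<16\ell)\le e^{-4\ell}$.

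Call a barcode *blocked* if the field value at a site of another barcode is within $3w$ of its level. Condition on which barcodes are marked and on all the unmarked ones. The marked barcodes remain independent. Any fixed set of at most $M$ sites blocks a marked barcode with probability at most
$$6wM/|G|\le12wM/\varepsilon<1/16.$$
Let $F_i$ be the event that the $i$th marked barcode is blocked by an unmarked or an earlier marked one. Let $F_i'$ be the event that it is blocked by a later marked one. By Lemma II.1, all marked barcodes are blocked with probability at most $2^{1-T}$.

There are at most $E^2\le2^{2\ell}$ runs. So, outside an event of probability
$$2^{2\ell}\big(e^{-4\ell}+2^{1-16\ell}\big)\le2^{-2\ell},$$
every run with range at least $\varepsilon$ carries an eligible barcode that is not blocked.

*Step 4: this barcode is read.* Put $y^*=f_e(\tau)$ and $s^*=\iota\rho f_e'(\tau)$. By (5), (7) and Taylor's theorem,
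$$\Big|f_e(t_i)-y^*-s^*\frac{2i+\xi_i}{2\kappa}\Big|\le\ell^4A_e\rho^2\le\Delta.$$
Round $y^*$ and $s^*$ to the nearest multiples $y$ and $s$ of $\Delta$. This gives a probe, since $w$ is a multiple of $\Delta$.

On $\mathcal E$, site $t_i$ produces a reading, and all its readings are within $3\Delta$ of slot $2i+\xi_i$. They occupy no other slot, since slots are at least $7\Delta$ apart. Readings from other barcodes are farther than $3w-2\Delta>2w+3\Delta$ from $y$. The probe therefore reads $\xi$. Consequently,
$$\operatorname{osc}_\Gamma g<\varepsilon\quad\text{for every run }\Gamma\text{ of unlabelled edges}.\tag{8}$$

*Step 5: interpolation.* Assume $\mathcal E$, (6) and (8). If there are no labels, then $|g-Y_1|\le\varepsilon+\Delta$ at every node, and (3) gives the result.

Otherwise, let $(Lv)(z)$ be the bracket in (4). The points $x_z$ and $z'$ lie on one edge, so Bernstein's inequality and (3) give
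$$\|Lv\|_\infty\le\frac{4\pi b}{m}\,3^d\|v\|_\infty\le\tfrac12\|v\|_\infty.$$
For $v^*=g|_Z$, (3), (6) and (8) give
$$|y_z-(Lv^*)(z)-v^*(z)|\le|y_z-g(x_z)|+|g(z')-g(z)|\le2\varepsilon.$$
Thus an update turns an error $r=\|v-v^*\|_\infty$ into at most $r/2+2\varepsilon$. Even if each update is computed only to accuracy $\Delta$, the final error is at most $4\varepsilon+2\Delta+2^{-\ell}\le5\varepsilon$. By (3), $\|\hat g-g\|_\infty\le5\cdot3^d\varepsilon$.

*Step 6: cost and failure probability.* Sort the readings and the words. Only a probe with $y$ within $3w$ of a reading can read a word, and there are $O(n\kappa^2)$ such probes. Each takes $O(\kappa\ell)$ operations by binary search, for a total of $O(N\ell^{18})$. One table lookup per probe is enough when the words are distinct, which fails with probability at most $B^22^{-\kappa}\le2^{-2\ell}$.

To compute (4) within $\Delta$, expand $\mathcal Iv$ to order $\ell$ at $z'$ along the edge. The required derivatives at all nodes are obtained from $O(\ell)$ fast Fourier transforms per update, which is within the stated cost.

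Together with (1), the failure probabilities sum to at most $8\cdot2^{-2\ell}\le\sigma/N$. ♣

The proof uses two properties of a reading: it is within $\Delta$ of the field value at its site, and it depends on the design only through that site. The sites may therefore be rounded to an equi-spaced grid of spacing at most $\sigma/(2\pi db)$, which changes a reading by at most $\sigma$. The proof also applies to unlabeled sensing, where each site is read exactly once in an unknown order.

### C. Uniformly scattered sites

Carefully placed barcodes are not essential if more computation is allowed. A random set of sites already contains a recognizable pattern in every small region.

**Theorem III.2.** Fix $\eta\in(0,1)$. For a suitable $M$, let the deployment be uniform on $M$ known sites drawn independently and uniformly from $[0,1]^d$. There is an algorithm with $n\le CN(N/\sigma)^\eta$ sensors and at most $C(N/\sigma)^C$ operations such that, for each fixed $g\in\mathcal G$,
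$$\|\hat g-g\|_\infty\le C\sigma N(N/\sigma)^\eta$$
with probability at least $1-\sigma/N$. The constants depend on $d$ and $\eta$.

*Proof:* Let $r=\lceil2d/\eta\rceil$, and let $D$ be the number of monomials of degree at most $r$ in $d$ variables. Divide the domain into $E_1=m_1^d$ equal closed cubes, where $m_1=\lceil2\pi db(N/\sigma)^{1/r}\rceil$. Identify each cube with $[0,1]^d$. Take $M=(2D+40)\ell E_1$. Since $E_1\le CN(N/\sigma)^{\eta/2}$, the bound on $n$ holds.

Let $\mathcal P$ consist of the polynomials of degree at most $r$ whose coefficients are multiples of $\Delta/D$ in $[-1,1]$. It has at most $2^{D\ell}$ elements. By Taylor's theorem and Bernstein's inequality, each cube $Q$ has some $P_Q\in\mathcal P$ with $|P_Q-g|\le2\Delta$ on $Q$.

Let $[P]$ be the sum of the moduli of the nonconstant coefficients of $P$. The interval $I_P$ with center $P(0)$ and radius $[P]$ contains the range of $P$. There is a constant $\gamma>0$ such that, for Borel sets $U$,
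$$|U|<\gamma[P]\quad\Longrightarrow\quad\operatorname{vol}\{t:P(t)\in U\}\le1/32.\tag{9}$$
To see this, normalize $[P]=1$. By equivalence of norms, some partial derivative of $P$ has maximum modulus at least $c$. By the Remez inequality, its modulus exceeds a constant $c'>0$ outside a set of volume $1/64$. On each line in that coordinate direction, $P$ is constant or at most $r$-to-one. The rest of the set in (9) thus has volume at most $r|U|/c'$, which proves (9).

*The algorithm.* Let $O=\bigcup_i[Y_i-3\Delta,Y_i+3\Delta]$. A polynomial $P\in\mathcal P$ is *accepted* on $Q$ if

- $P(x)\in O$ for every site $x$ in $Q$, and
- $|O\cap I_P|<\gamma[P]$.

A cube with an accepted polynomial is *labelled*, and any such polynomial is the estimate there. On each connected component of the union of unlabelled cubes, the estimate is a constant, copied from a point where the component meets a labelled cube. If no cube is labelled, $Y_1$ is used. Testing all pairs $(Q,P)$ takes polynomial time.

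*Accepted polynomials are accurate.* Outside an event of probability $E_1e^{-5\ell}$, every cube contains at least $(D+20)\ell$ sites. Fix $Q$ and $P$ with $\max_Q|P-P_Q|\ge6\Delta/\lambda$, where $\lambda$ is the Remez constant for $q=1/32$.

Condition on the sensors' list entries, the noise, the cube containing each site, and all sites outside $Q$. Assume $\mathcal E$. The sites $x_1,\dots,x_T$ in $Q$ are independent and uniform. Write $O=O_0\cup O_1\cup\dots\cup O_T$, where $O_0$ comes from the outside sites and $O_i$ comes from $x_i$.

If $P(x_i)\in O_i$, then $|P(x_i)-P_Q(x_i)|\le6\Delta$, which has probability at most $1/32$. Put $U_i=I_P\cap(O_0\cup\dots\cup O_{i-1})$. Let $F_i$ be the event that $P(x_i)\in O_i$, or that both $P(x_i)\in U_i$ and $|U_i|<\gamma[P]$. Define $F_i'$ in the same way, using $O_{i+1},\dots,O_T$.

By (9), these events satisfy Lemma II.1. Acceptance implies $F_i\cup F_i'$ for every $i$, so it has probability at most $2^{1-T}$. A union bound over $(Q,P)$ shows that, outside a further event of probability $2^{1-18\ell}$, every accepted polynomial is within $C\Delta$ of $g$ on its cube.

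*The field is nearly constant on unlabelled components.* On $\mathcal E$, we have $|O|\le8\Delta M$, and $P_Q$ passes the first acceptance test. If $Q$ is unlabelled, then $P_Q$ fails the second, so $|I_{P_Q}|\le(2/\gamma)|O\cap I_{P_Q}|$. By the covering fact, these intervals have a union of length at most $4|O|/\gamma$.

The values of $g$ on all unlabelled cubes thus form a set of length at most $32\Delta M/\gamma+4\Delta E_1$. The image of a connected component is an interval, so $g$ oscillates there by at most $C\Delta M$. The error is therefore at most $C\Delta M\le C\sigma N(N/\sigma)^\eta$. With (1), the failure probabilities sum to at most $\sigma/N$. ♣

This does not contradict the negative result of [1]. The law of the sites is invariant under shifts, but the known list of sites is not.

## IV. Limits of reconstruction from noisy samples

The schemes above amplify the noise by about $N$. This section shows that the loss belongs to the problem, and determines how much oversampling can reduce it.

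### A. Information carried by the readings

For a deployment $p$ and a field with $\|g\|_\infty\le a$, define the Chebyshev moments
$$c_r(g)=\mathbb E\,T_r(g(X)/a),\qquad T_r(\cos\phi)=\cos r\phi.$$

**Lemma IV.1.** Let $n\ge3$, let $K$ be an integer with $5\ln n\le K\le n$, and let $0<a\le\sigma K/(5\sqrt{\ln n})$. For fields $g,h$ bounded by $a$, the total variation distance between the laws of $(Y_1,\dots,Y_n)$ is at most
$$2n\sum_{r=1}^K|c_r(g)-c_r(h)|+4n^{-2}.$$

*Proof:* For a Borel set $U$, the function $F(y)=\mathbb P(y+W_1\in U)$ extends to an entire function with $|F(z)|\le\exp((\operatorname{Im}z)^2/2\sigma^2)$. Expand $F(a\cos\phi)=\sum_r\alpha_r\cos r\phi$. Shifting the contour of integration gives
$$|\alpha_r|\le2\exp\Big(\frac{a^2\sinh^2t}{2\sigma^2}-rt\Big),\qquad t\ge0.$$
With $t=0$, this gives $|\alpha_r|\le2$. With $t=5\ln n/K\le1$ and $\sinh^2t\le2t^2$, it gives $|\alpha_r|\le2ne^{-rt}$. Hence
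$$\sum_{r>K}|\alpha_r|\le2ne^{-Kt}/t\le2n^{-3}.$$
Now use $\mathbb P(Y_1\in U)=\sum_r\alpha_rc_r(g)$ and $|c_r|\le1$. The distance for $n$ readings is at most $n$ times the distance for one. ♣

The lower bounds use the following test fields. Let $z$ range over the equi-spaced periodic grid of $N'=(b+1)^d\ge2^{-d}N$ points, and put
$$g_\theta(x)=\frac1{N'}\sum_z\theta_z\prod_{i=1}^d\Phi_{b+1}(x_i-z_i).$$
These fields have bandwidth $b$ and satisfy
$$\|g_\theta\|_\infty\le\max_z|\theta_z|,\qquad\|g_\theta\|_2^2\ge\frac{2^{-d}}{N'}\sum_z\theta_z^2.\tag{10}$$
The first bound holds because $g_\theta(x)$ is a convex combination of the $\theta_z$. The second follows from Parseval's identity: in each coordinate, a residue class modulo $b+1$ carries Fejér weights $t$ and $1-t$, and $t^2+(1-t)^2\ge1/2$.

### B. A lower bound for every deployment

**Theorem IV.1.** There is $c>0$ such that the following holds for $N\le n\le e^{c\sqrt N}$. For every deployment, random or not, and every estimator, some $g\in\mathcal G$ satisfies
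$$\mathbb P\Big(\|\hat g-g\|_2\ge c\min\Big\{1,\frac{\sigma N}{(\ln n)^{3/2}}\Big\}\Big)\ge\frac12.$$

*Proof:* Put $K=\lfloor N'/(80\ln n)\rfloor$ and $a=\min\{1,\sigma K/(5\sqrt{\ln n})\}$. For small $c$, the range of $n$ forces $N$ to be large, and Lemma IV.1 applies. Draw $\theta$ uniformly from $\{-a,a\}^{N'}$, and condition on the deployment.

Group the fields $g_\theta$ by quantizing $c_1,\dots,c_K$ into intervals of length $n^{-4}$. There are at most $n^{5K}\le e^{N'/16}$ groups. Within a group, the laws of the readings are within $6n^{-2}$ in total variation.

Consider an open $L^2$ ball of radius $r_0=2^{-d/2-1}a$. By (10), any two test fields in it differ in fewer than $N'/4$ signs. By Hoeffding's inequality, the ball contains at most a fraction $e^{-N'/8}$ of the test fields.

Replace the law of the readings under each field by that under a fixed representative of its group, and sum over the groups. This gives
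$$\mathbb P(\|\hat g-g_\theta\|_2<r_0)\le6n^{-2}+e^{N'/16}e^{-N'/8}\le\tfrac12.$$
Averaging over the deployment, and then choosing the worst $\theta$, completes the proof. ♣

Take $\sigma=N^{-\alpha}$ with $\alpha\ge0$ fixed. If $\alpha>1$, Theorem III.1 gives vanishing error with $\tilde O(N)$ sensors and operations. If $\alpha<1$, Theorem IV.1 shows that no polynomial number of sensors gives vanishing error, whatever the computation. The proof also shows that this failure is typical among the test fields.

### C. The exact gain from oversampling

Define the minimax error over nonrandom deployments by
$$R(n)=\inf_p\ \inf_{\hat g}\ \sup_{g\in\mathcal G}\ \mathbb E\|\hat g-g\|,$$
where the norm is either $\|\cdot\|_2$ or $\|\cdot\|_\infty$. Here the worst field may depend on the deployment.

**Theorem IV.2.** For $(CN/\sigma)^C\le n\le e^{cN}$,
$$c\min\Big\{1,\frac{\sigma N}{\sqrt{\ln n}}\Big\}\le R(n)\le C\min\Big\{1,\frac{\sigma N}{\sqrt{\ln n}}\Big\}.$$
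The lower bound holds for all $N\le n\le e^{cN}$. The upper bound is attained on an equi-spaced grid whose probabilities differ by at most a factor of two. Its estimator is not claimed to be efficient.

*Proof of the lower bound:* Put $q=\lfloor N'/2\rfloor$, $K=2q$ and $a=\min\{1,\sigma K/(5\sqrt{\ln n})\}$. Lemma IV.1 applies when $c$ is small.

Let $\Sigma$ be the union of the $q$-dimensional faces of $[-a,a]^{N'}$. As the $q$-skeleton of a contractible complex, it is $(q-1)$-connected. The map $\theta\mapsto-\theta$ has no fixed point on it. By the Borsuk–Ulam theorem [19, Sec. 5.3], every continuous odd map from such a space to $\mathbb R^q$ has a zero.

For a given deployment, apply this to
$$\theta\mapsto\big(c_1(g_\theta),c_3(g_\theta),\dots,c_{2q-1}(g_\theta)\big).$$
At a zero, $g_\theta$ and $-g_\theta$ have the same first $K$ Chebyshev moments. The laws of their readings are therefore within $4n^{-2}$ in total variation. At least $N'/2$ coordinates of $\theta$ equal $\pm a$, so $\|g_\theta\|_2\ge2^{-(d+1)/2}a$ by (10). By the triangle inequality, any estimator has expected error at least $(1-4n^{-2})\|g_\theta\|_2$ on one of the two fields.

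*Proof of the upper bound:* Put $\Omega=\sqrt{\ln n}/(2\sigma)$, $K=4N$ and $\epsilon=300K/\Omega$. If $\epsilon>1$, the zero estimator suffices, so assume $\epsilon\le1$.

Use the equi-spaced grid with $M=\lceil\pi db\Omega\rceil^d$ points. Moving to the nearest grid point changes any field in $\mathcal G$ by at most $1/\Omega$. Give each grid point $x$ a probability proportional to $\beta_x$, where the $\beta_x$ are independent and uniform on $[1,2]$. Define
$$\psi(y)=\Big(\frac{\sin(\Omega y/2)}{\Omega y/2}\Big)^2,\qquad\Psi_g(y)=\sum_xp_x\psi(g(x)-y),\qquad\delta=\frac1{2000\,\Omega M^2}.$$
Choose a $(\delta/\Omega)$-net of $\mathcal G$ in the uniform norm with at most $(3\Omega/\delta)^N$ elements.

*One pair of fields.* Take $g,h$ in the net with
$$\max|g-h|\ge\epsilon,\qquad\min|g-h|\le\epsilon/2.\tag{11}$$
Follow a segment from a maximizer of $|g-h|$ until $|g-h|$ first equals $\epsilon/2$. Along it one of the two fields, say $g$, varies by at least $\epsilon/4=75K/\Omega$. Choose $3K$ points on the segment with $g$-values spaced by $22/\Omega$, and round them to grid points $x_i$.

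The values $u_i=g(x_i)$ are at least $20/\Omega$ apart. The values $v_i=h(x_i)$ satisfy $|v_i-u_i|\ge10/\Omega$, and each $v_i$ is closer than $10/\Omega$ to at most one $u_r$. Join $i$ to that $r$. Every subgraph of the resulting graph has no more edges than vertices, so the graph is 3-colorable. Hence $K$ indices can be kept for which $|v_i-u_r|\ge10/\Omega$ for all $i,r$.

On these indices, let $H_{ri}=\psi(u_i-u_r)-\psi(v_i-u_r)$. Since $0\le\psi(y)\le4/(\Omega y)^2$, every column of $H-I$ has absolute sum at most $16\sum_{t\ge1}(10t)^{-2}<1/2$. Thus $|\det H|\ge2^{-K}$.

Condition on all weights other than the $K$ weights $\beta_{x_i}$. If $\|\Psi_g-\Psi_h\|_\infty\le3\delta$, then evaluation at the $u_r$ confines the vector $H(\beta_{x_i})_i$ to a fixed cube of side $12\delta M$. This has probability at most $(24\delta M)^K$.

*All pairs of fields.* Since
$$(3\Omega/\delta)^{2N}(24\delta M)^{4N}=(1728\,\Omega\delta M^2)^{2N}<1,$$
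some choice of weights gives $\|\Psi_g-\Psi_h\|_\infty>3\delta$ for all net pairs satisfying (11). Fix this choice.

Let $g,h\in\mathcal G$ have $\|g-h\|_\infty\ge2\epsilon$. Their net approximations either satisfy (11), or have a difference of constant sign and modulus above $\epsilon/2$. Since $|\psi'|\le\Omega$, both cases give
$$\|\Psi_g-\Psi_h\|_\infty+|\mathbb Eg(X)-\mathbb Eh(X)|\ge\delta.\tag{12}$$

*The estimator.* Write $\psi(y)=\int e^{j\omega y}\chi(\omega)\,d\omega$, where $\chi$ is the triangular probability density on $[-\Omega,\Omega]$. Set
$$\hat\Psi(y)=\int\chi(\omega)\,e^{\sigma^2\omega^2/2}\,\frac1n\sum_{i=1}^ne^{j\omega(Y_i-y)}\,d\omega.$$
The empirical characteristic function has mean absolute error at most $n^{-1/2}$ at each frequency. Therefore
$$\mathbb E\|\hat\Psi-\Psi_g\|_\infty\le e^{\sigma^2\Omega^2/2}n^{-1/2}=n^{-3/8}.$$

Let $\bar Y$ be the sample mean, and let $\hat g$ minimize
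$$S(h)=\|\hat\Psi-\Psi_h\|_\infty+|\bar Y-\mathbb Eh(X)|$$
over $h\in\mathcal G$. Then $\mathbb ES(g)\le3n^{-3/8}$. By (12), an error of at least $2\epsilon$ forces $S(g)\ge\delta/2$. Hence
$$\mathbb E\|\hat g-g\|_\infty\le2\epsilon+12n^{-3/8}/\delta.$$
Finally, $\Omega M\le CN(\sqrt{\ln n}/\sigma)^{d+1}$, so the last term is at most $\epsilon$ when $n\ge(CN/\sigma)^C$ with $C$ large. Since $\epsilon=2400\,\sigma N/\sqrt{\ln n}$, the proof is complete. ♣

At a fixed noise level, the worst-case error of every nonrandom deployment thus stays bounded away from zero until the number of sensors is exponential in $N$. Deterioration with bandwidth, as observed in [2], cannot be removed by a better clustering method or a better deployment law.

## V. Conclusion

Location-unaware sampling of bounded bandlimited fields was studied in every fixed dimension. When location is encoded in the geometry of a known random list of sites, any field fixed independently of the list can be reconstructed with high probability from $\tilde O(N)$ unordered samples, in $\tilde O(N)$ operations, with error $\tilde O(\sigma N)$. The noise amplification is optimal up to logarithmic factors. For nonrandom deployments, in the range of Theorem IV.2, oversampling reduces it by a factor of exact order $\sqrt{\ln n}$.

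The constants and powers of $\ell$ were not optimized, and no claim is made about performance at small bandwidths. The best logarithmic factors near the Nyquist rate, and an efficient estimator that attains Theorem IV.2, remain open.

## References

[1] A. Kumar, "On bandlimited signal reconstruction from the distribution of unknown sampling locations," *IEEE Trans. Signal Process.*, 2015.

[2] A. Mallick and A. Kumar, "Bandlimited field reconstruction from samples obtained at unknown random locations on a grid," arXiv:1611.10211, 2016.

[3] P. Marziliano and M. Vetterli, "Reconstruction of irregularly sampled discrete-time bandlimited signals with unknown sampling locations," *IEEE Trans. Signal Process.*, 2000.

[4] A. Kumar, "Bandlimited spatial field sampling with mobile sensors in the absence of location information," arXiv:1509.03966, 2015.

[5] J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Trans. Inf. Theory*, 2018.

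[6] A. Pananjady, M. J. Wainwright, and T. A. Courtade, "Linear regression with shuffled data: Statistical and computational limits of permutation recovery," *IEEE Trans. Inf. Theory*, 2018.

[7] D. Hsu, K. Shi, and X. Sun, "Linear regression without correspondence," *NeurIPS*, 2017.

[8] M. C. Tsakiris, L. Peng, A. Conca, L. Kneip, Y. Shi, and H. Choi, "An algebraic-geometric approach for linear regression without correspondences," arXiv:1810.05440.

[9] L. Lufkin, Y. Wu, and J. Xu, "Sharp information-theoretic thresholds for shuffled linear regression," arXiv:2402.09693, 2024.

[10] P. Rigollet and J. Weed, "Uncoupled isotonic regression via minimum Wasserstein deconvolution," *Inf. Inference*, 2019.

[11] Y. Lamdan and H. J. Wolfson, "Geometric hashing: A general and efficient model-based recognition scheme," *ICCV*, 1988.

[12] K. Gröchenig, "Reconstruction algorithms in irregular sampling," *Math. Comp.*, 1992.

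[13] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, 2020.

[14] R. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, 1989.

[15] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, 1991.

[16] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, 1991.

[17] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[18] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, 1973.

[19] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.
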